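\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Feature Spaces for Privately Releasing Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly $k$-way marginal queries can be answered with differential privacy when the database $D\in(\bits^d)^n$ has only $n\approx d^{0.51}$ rows. Chandrasekaran, Thaler, Ullman and Wan (ITCS '14) obtained time $2^{o(d)}$ by running multiplicative weights over low-degree monomials, and asked whether another set of features would do better.

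We settle this question. The least $L_1$-weight $W$ with which $2^b$ arbitrary bounded features can approximate all $k$-way marginals satisfies
\[
\log W=\Theta\Bigl(s\log\frac{2d}{bs}\Bigr),\qquad s=\min\{\sqrt k,\ d/b\}.
\]
In particular, polynomial weight for all marginals takes $2^{\Theta(d/\log d)}$ features. For any fixed predicate of approximate degree $\Delta$ we also find the exact exponent, $W=\Theta((d/b)^{\Delta/2})$. For marginals, low-degree monomials need the square of this weight, so they are optimal in order but not in the exponent.

The obstruction survives nonlinear decoding and limited adaptivity. If each of $\poly(d)$ users sends $d^{0.99}$ bits, then estimating marginals to constant error takes $\log_2\log_2 d-O(1)$ rounds. Finally, we give a private online algorithm with matrix-valued features that improves the exponent $\Delta/2$ to $\Delta/4$ for even $\Delta$.
\end{abstract}

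\section{Introduction}

A database $D\in(\bits^d)^n$ holds $d$ binary attributes for each of $n$ people. A \emph{$k$-way marginal} prescribes values for at most $k$ attributes and asks what fraction of the rows take those values. We want to answer such queries accurately under \emph{differential privacy}~\cite{DMNS06}.

The amount of data needed is well understood. Private multiplicative weights~\cite{HR10} answers a sequence $\cQ$ of queries to error $\pm0.01$ once $n\gtrsim\sqrt d\log|\cQ|$, and the factor $\sqrt d$ is necessary~\cite{BUV14}. However, that algorithm spends time $2^d$ per query. The algorithms of~\cite{TUV12,DNT14} are much faster, but the exponent in their database size grows with $k$.

Chandrasekaran, Thaler, Ullman and Wan~\cite{CTUW14} showed how to save time while keeping $n\approx d^{0.51}$. View a row as a function from queries to answers. Suppose each such function is close to a linear combination of $N$ fixed bounded functions, called \emph{features}, with coefficients of $L_1$-norm at most $W$. Then multiplicative weights can be run over the features, in time about $N$, on a database of size about $W\sqrt{\log N}$. Using low-degree monomials as features, they obtained $W=d^{0.01}$ with
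\[
\log N=\min\{d^{1-\Omega(1/\sqrt k)},\ d/\log^{0.99}d\}.
\]
They proved that monomials can do no better when $k=o(\log d)$, and left open whether a different feature space of weight $\poly(d)$ could be smaller. In this paper we determine the tradeoff between size and weight over all feature spaces.

\subsection{Our Results}

A marginal is one minus a disjunction of literals, so we state our approximation results for disjunctions. Formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1/2)$ there is a constant $C$ such that the following holds whenever $1\le k\le d$ and $C\sqrt k\log d\le b\le d/C$. The least weight $W$ with which a feature space of size at most $2^b$ can $\alpha$-approximate the $k$-way disjunctions satisfies
\[
\log W=\Theta\Bigl(s\log\frac{2d}{bs}\Bigr),\qquad s=\min\{\sqrt k,\ d/b\}.
\]
The implied constants depend only on $\alpha$. The lower bound holds even for monotone disjunctions.
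\end{theorem}

The case of polynomial weight answers the question of~\cite{CTUW14}.

\begin{corollary}\label{cor:poly}
Fix $a>0$ and $\alpha\in(0,1/2)$. Let $k$ exceed a sufficiently large constant, and put $\tau=\min\{\sqrt k,\log d\}$. The smallest feature space that $\alpha$-approximates the $k$-way disjunctions with weight $d^a$ has
\[
\log N=\Theta\bigl(d^{1-\Theta(1/\tau)}/\tau\bigr).
\]
For $k\ge\log^2d$ this is $\Theta(d/\log d)$.
\end{corollary}

Thus no choice of features removes the $\sqrt k$ from the exponent. The constant in front of it can be improved, and we find its best value for every predicate. Let $\cQ_f$ be the family of queries that apply $f$ to $k$ literals. Let $W_\alpha(\cQ_f,b)$ be the least weight with which $2^b$ features $\alpha$-approximate this family, and let $\deg_\alpha$ denote approximate degree.

\begin{theorem}\label{thm:exact}
There is a constant $C$ with the following property. Let $f\colon\bits^k\to[0,1]$ with $k\le d$, and let $0<\gamma\le\alpha<1/2$. Put $\Delta_0=\de\mathrm{g}_{\alpha+\gamma}(f)$ and $\Delta_1=\deg_{\alpha-\gamma}(f)$, and assume $\Delta_0\ge1$. If $C(\Delta_1\log d+\log(1/\gamma))\le b\le d$, then
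\[
\frac\gamma2\Bigl(\frac{\Delta_0}{48k}\cdot\frac db\Bigr)^{\Delta_0/2}
\ \le\ W_\alpha(\cQ_f,b)\ \le\
3\Bigl(24\cdot\frac db\Bigr)^{\Delta_1/2}.
\]
\end{theorem}

For fixed $f$ and all but finitely many $\alpha$, both degrees equal $\Delta=\deg_\alpha(f)$ when $\gamma$ is small. The optimal weight is then $\Theta((d/b)^{\Delta/2})$. For disjunctions, low-degree monomials need weight $\Omega((d/b)^{\Delta})$, as we check in Section~\ref{sec:featurelb}.

A feature space also gives a one-round protocol. Each user samples a signed feature in proportion to their coefficients and sends its name, and a server averages the features it receives. One might hope to do better by decoding nonlinearly, or by choosing new features after seeing some messages. Our next theorem limits both. It applies to any protocol of \emph{leakage} $b$. This includes protocols with $b$-bit messages and, with $b=O(1)$, locally private protocols with constant $\eps$.

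\begin{theorem}\label{thm:rounds}
Let $r,b\ge1$ and $64k^2b\le d$, and put $\Delta=\lfloor k^{1/(2^{r+1}-2)}/12\rfloor$. Every $r$-round protocol of leakage $b$ that estimates monotone $k$-way disjunctions to error $1/3$ uses
\[
n\ \ge\ \frac1{12d}\Bigl(\frac d{16k^2b}\Bigr)^{\Delta/2}
\]
users.
\end{theorem}

For example, take $b=d^{0.99}$ and $k=\lfloor d^{0.001}\rfloor$. Any constant number of rounds then needs $\exp(d^{\Omega(1)})$ users, and polynomially many users need $\log\log d-O(1)$ rounds.

Our last result is an algorithm. By Theorem~\ref{thm:exact}, the database size $W\sqrt b$ that multiplicative weights guarantees is at best $\sqrt b\,(d/b)^{\Delta/2}$, whatever the features. Matrix-valued features, with a different update rule, halve the exponent.

\begin{theorem}\label{thm:alg}
Fix $k$, and let $\alpha\in(0,1/2)$ and $\eps,\delta\in(0,1)$. Let $\Delta$ be an even integer with $\deg_{\alpha/2}(\OR_k)\le\Delta\le k+1$. For every integer $\ell$ with $\Delta\le\ell\le d/2$, there is an $(\eps,\delta)$-differentially private online algorithm that runs in time $\poly(n,d^\ell,1/\alpha)$ per query. With probability $0.99$ it answers an adaptively chosen sequence $\cQ$ of $k$-way marginals to error $\alpha$, provided
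\[
n\ \ge\ C_k\,\sqrt{\ell\log(d/\alpha)}\,\Bigl(\frac d\ell\Bigr)^{\Delta/4}\,
\frac{\log(2|\cQ|)\log(2/\delta)}{\alpha^2\eps}.
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Time per query & Database size\\
\hline
Multiplicative weights over rows~\cite{HR10} & $2^{O(d)}$ & $\sqrt d$\\
Convex relaxation, offline~\cite{DNT14} & $d^{O(k)}$ & $d^{\lceil k/2\rceil/2}$\\
Low-degree monomials~\cite{CTUW14} & $2^{O(b)}$ & $\sqrt b\,(d/b)^{\Delta}$\\
Optimal features (Theorem~\ref{thm:exact}) & $2^{O(b)}$ & $\sqrt b\,(d/b)^{\Delta/2}$\\
Matrix features (Theorem~\ref{thm:alg}) & $2^{O(b)}$ & $\sqrt b\,(d/b)^{\lceil\Delta/2\rceil/2}$\\
\hline
\end{tabular}
\caption{Guarantees for fixed $k$ and constant error, omitting logarithmic factors and privacy parameters. Here $\Delta=\Theta(\sqrt k)$ is the approximate degree of $\OR_k$.}
\end{table}

\noindent\textbf{Remarks.}
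\begin{enumerate}
\item With $\Delta=2\lceil k/2\rceil$, Theorem~\ref{thm:alg} interpolates between the bound of~\cite{DNT14} at constant $\ell$, now attained online, and the bound of~\cite{HR10} at $\ell=d/2$.
\item Corollary~\ref{cor:poly} and Section~\ref{sec:privacy} give time $2^{O(d/\log d)}$ for marginals of every width when $n\gtrsim d^{0.51}$.
\item Our lower bounds are unconditional, but they concern feature spaces and protocols with few rounds. They do not bound the running time of arbitrary private algorithms.
\end{enumerate}

\subsection{Techniques}

The lower bound of~\cite{CTUW14} builds a dual witness that has small correlation with every monomial of low degree. No single witness can work against arbitrary features, because its sign is itself a feature. We therefore study the coefficients. After normalization they define a channel from rows to $O(2^b)$ messages, and hypercontractivity bounds the Fourier weight of any such channel on each level. We place a dual polynomial on a random tuple of literals. It has no Fourier coefficients below level $\Delta$, and it meets only a small random part of each higher level. The channel therefore barely detects it, although the query does.

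The construction that matches this bound sends a noisy copy of the whole row, with correlation about $\sqrt{b/d}$ in each coordinate. Revealing $b$ coordinates exactly would give only correlation $b/d$. This difference explains the square root in Theorem~\ref{thm:exact}.

A second round can defeat our hard instance, since pairwise correlations may reveal where the dual polynomial was placed. To prove Theorem~\ref{thm:rounds} we encode each bit of the instance again, as the OR of a hidden tuple, and repeat this $r$ times. Each round uncovers at most one layer.

For Theorem~\ref{thm:alg} we represent a parity query as a matching on the $\ell$-subsets of the attributes. Matrix multiplicative weights makes few mistakes if these matchings load all vertices evenly. An adversary need not choose such queries, so the learner replaces each heavily used vertex by a fresh copy.

\subsection{Related Work}

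\paragraph{Other Results on Privately Releasing Marginals.}
Besides the work above, Lebeda, Nikolov and Tang~\cite{LNT25} optimize Gaussian noise for marginal workloads. Our matrix learner uses the Kikuchi matrices of Wein, El Alaoui and Moore~\cite{WEM19} and the matrix updates of~\cite{TRW05,HKS12}. Uneven degrees in a fixed Kikuchi graph were handled by reweighting in~\cite{HKM23}. Copying vertices serves the same purpose when the graph arrives online.

\paragraph{Relationship with Results in Approximation Theory.}
The pattern matrix method~\cite{She11} shows that $(d/k)^{\Omega(\sqrt k)}$ features are needed regardless of weight. We use the same kind of lifted witness to get a far larger bound when the weight is limited. Tradeoffs between weight and degree for polynomials appear in~\cite{STT12,CTUW14,BMTW19,HV22}. The upper bound in Theorem~\ref{thm:main} is the block construction of~\cite{STT12,CTUW14}, with weight measured over conjunctions as in~\cite{She18}. The main new content of that theorem is its lower bound. Our dual polynomial for OR is a variant of \v{S}palek's~\cite{Spa08}, read as a secret sharing scheme following~\cite{BIVW16}.

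\paragraph{Relationship with Communication and Local Privacy.}
The Fourier estimate in Section~\ref{sec:channel} follows the method developed for Boolean hidden matching~\cite{GKKRW07} and its generalizations~\cite{VY11,DM20}. Simulating a noisy channel by selecting from a random list is also standard; see, for example,~\cite{FT21}. Lower bounds for one-round protocols appear in~\cite{ENU20,DF20}, the latter by moment matching. Round separations for local privacy are known for pointer-chasing problems~\cite{JMR20}. Theorem~\ref{thm:rounds} gives a round lower bound for marginals themselves.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:privacy} turns scalar and matrix features into private algorithms. Section~\ref{sec:upper} constructs the feature spaces, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Logarithms have base two. For $T\subseteq[d]$, write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$ and $\widehat A(T)=\E[A\chi_T]$. Unless stated otherwise, expectations and norms on a cube refer to the uniform distribution.

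\subsection{Private Algorithms and Protocols}

An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all databases $D,D'$ that differ in one row. For an online algorithm, the output is its transcript with an arbitrary analyst.

A \emph{channel} is a finite family of functions $A_m\ge0$ on a cube with $\sum_mA_m(x)\le1$. We read $A_m(x)$ as the probability of sending $m$ on input $x$. The channel has \emph{leakage $b$} if
\[
\sum_m\|A_m\|_\infty\le2^b.
\]
This holds if there are at most $2^b$ messages. It holds with $b=\eps\log e$ if $A_m(x)\le e^\eps A_m(x')$ for all $m,x,x'$. Applying a random map to the input first cannot increase the leakage.

In an \emph{$r$-round protocol}, $n$ users hold independent rows from an unknown distribution $P$ and are divided into $r$ batches. Each user sends one message. The server chooses a channel for each user in batch $j$, based on its own coins and the messages of earlier batches. At the end it receives a query $q$. The protocol \emph{estimates} a query family to error $\alpha$ if, for every $P$ and $q$, its answer is within $\alpha$ of $\E_Pq$ with probability at least $2/3$.

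\subsection{Query Families}

A \emph{literal} is an attribute or its negation. For a list $y$ of $k$ literals on distinct attributes, let $x_y\in\bits^k$ be their values on the row $x$. The family $\cQ_f$ consists of the queries $q_y(x)=f(x_y)$. A \emph{$k$-way disjunction} is an OR of at most $k$ literals, and it is \emph{monotone} if none is negated. The answer $q(D)$ is the average of $q$ over the rows of $D$.

\subsection{Low-Weight Approximations}

\begin{definition}
A \emph{feature space} of size $N$ for $\cQ$ is a list of functions $\phi_1,\dots,\phi_N\colon\cQ\to[-1,1]$. It \emph{$\alpha$-approximates $\cQ$ with weight $W$} if every row $x$ has real coefficients $c_j(x)$ such that
\[
\sum_j|c_j(x)|\le W
\qquad\text{and}\qquad
\Bigl|q(x)-\sum_jc_j(x)\phi_j(q)\Bigr|\le\alpha\quad\text{for all }q\in\cQ.
\]
\end{definition}

Neither the features nor the coefficients need be efficiently computable. The \emph{approximate degree} $\deg_\alpha(f)$ is the least degree of a polynomial that is within $\alpha$ of $f$ everywhere. We use three standard facts.

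\begin{fact}[Duality; see~\cite{She11}]\label{fact:dual}
If $\deg_\alpha(f)\ge\Delta\ge1$, then some function $\psi$ has $\E|\psi|=1$, $\E[f\psi]>\alpha$, and $\widehat\psi(I)=0$ for all $|I|<\Delta$.
\end{fact}

Any $\psi$ with the first and third properties is called a \emph{witness of order $\Delta$}. Its Fourier coefficients have absolute value at most one.

\begin{fact}[Hypercontractivity; see~\cite{OD14}]\label{fact:hyper}
For every real function $A$ on a cube and every $\rho\in[0,1]$, we have $\sum_T\rho^{|T|}\widehat A(T)^2\le\|A\|_{1+\rho}^2$.
\end{fact}

\begin{fact}[Chebyshev]\label{fact:cheb}
A polynomial of degree $\Delta$ that is bounded by one on $[-1,1]$ has absolute value at most $(2u)^\Delta$ at $u\ge1$. The Chebyshev polynomial $T_t$ is bounded by one on $[-1,1]$, has roots $\cos\frac{(2i-1)\pi}{2t}$ for $i\in[t]$, and satisfies $T_t(1+u)\ge1+t^2u$ for $u\ge0$.
\end{fact}

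\section{From Feature Spaces to Private Data Release}\label{sec:privacy}

An online learner predicts the answer to each query. It is updated only on a \emph{mistake}, that is, a prediction with error greater than $\alpha$. It is then told the sign $\xi\in\{-1,1\}$ of the true answer minus the prediction. We use the following conversion.

\begin{theorem}[{\cite{HR10,GRU12}; see \cite[Theorem 3.3]{CTUW14}}]\label{thm:idc}
Suppose a learner receives at most $M$ updates on every database and query sequence. Then an $(\eps,\delta)$-differentially private algorithm answers any $Q$ adaptive queries to error $4\alpha$, with probability $1-\beta$, provided
\[
n\ge C\sqrt M\,\frac{\log(Q/\beta)\log(4/\delta)}{\alpha\eps}.
\]
Its time per query is polynomial in $n$ and the time of the learner.
\end{theorem}

\subsection{Scalar Features}

We recall why the reduction of~\cite{CTUW14} works for any bounded features.

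\begin{lemma}
If $N$ features $(\alpha/2)$-approximate $\cQ$ with weight $W$, then multiplicative weights receives at most $8W^2\ln(2N+1)/\alpha^2$ updates.
\end{lemma}

\begin{proof}
Let $\Phi(q)$ list the $2N+1$ values $0,\pm\phi_j(q)$. Averaging the coefficients over the rows gives a distribution $\pi^*$ with $|W\langle\pi^*,\Phi(q)\rangle-q(D)|\le\alpha/2$ for all $q$. Start from the uniform distribution $\pi$ and predict $W\langle\pi,\Phi(q)\rangle$. On a mistake, multiply $\pi$ entrywise by $e^{\eta\xi\Phi(q)}$ and normalize.

Each mistake has $\xi\langle\pi^*-\pi,\Phi(q)\rangle>\alpha/(2W)$. By the standard regret bound, these terms sum to at most $\ln(2N+1)/\eta+\eta M/2$ over $M$ updates. Take $\eta=\alpha/(2W)$.
\end{proof}

\subsection{Matrix Features}

\begin{lemma}\label{lem:matrix}
Let $\Delta\ge2$ be even, $\Delta\le\ell\le d/2$, and $0<\alpha<1$. The queries $\chi_S$ with $|S|=\Delta$ have a learner that runs in time $\poly(d^\ell,1/\alpha)$ and receives $O(\alpha^{-2}(8d/\ell)^{\Delta/2}\ell\ln(d/\alpha))$ updates.
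\end{lemma}

\begin{proof}
Let $V$ be the family of $\ell$-subsets of $[d]$, and let $N=|V|$. A query $S$ defines a matching on $V$, which pairs $U$ with $U\triangle S$ whenever $|U\cap S|=\Delta/2$. The matching covers $\theta N$ vertices, where
\[
\theta=\binom{\Delta}{\Delta/2}\binom{d-\Delta}{\ell-\Delta/2}\Big/\binom d\ell
\ \ge\ \frac{(\ell/2)^{\Delta/2}(d/4)^{\Delta/2}}{d^\Delta}
=\Bigl(\frac\ell{8d}\Bigr)^{\Delta/2}.
\]
Put $M=\lceil C\alpha^{-2}\theta^{-1}\ell\ln(d/\alpha)\rceil$ for a large constant $C$. Put $h=\lceil\theta M\rceil$ and $\eta=\alpha/4$.

\emph{The learner.} Its matrices are indexed by the \emph{copies} $(U,j)\in V\times\{0,\dots,M\}$. Let $c_U$ count the previous updates whose matching covered $U$. The current copy of $U$ is $(U,\lfloor c_U/h\rfloor)$. The learner keeps a symmetric matrix $H$, initially zero, and sets $X=e^H/\tr e^H$.

Given $S$, let $B$ be the adjacency matrix of its matching, placed on the current copies. The learner predicts $(2/\theta)\tr(XB)$. On a mistake it adds $\eta\xi B-\eta^2B^2$ to $H$ and advances the counters.

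\emph{The analysis.} Suppose there are $M$ updates. Denote their data by $S_t,B_t,X_t,\xi_t$, and let $H$ be the final matrix. Each $B_t^2$ is the diagonal indicator of the copies used in update $t$. No copy is used more than $h$ times, so $\sum_tB_t^2\preceq hI$. The number of copies ever used is at most $N+\theta NM/h\le2N$.

Fix a set of exactly $2N$ copies that contains all those used. For a row $x$, let $v_x$ have entry $\chi_U(x)/\sqrt{2N}$ at each $(U,j)$ in this set, and zero elsewhere. Let $X^*$ be the average of $v_xv_x^\top$ over the database. It is positive semidefinite with trace one. Since $\chi_U\chi_{U\triangle S}=\chi_S$,
\[
\tr(X^*B_t)=(\theta/2)\,\chi_{S_t}(D).
\]
The Golden--Thompson inequality and the bound $e^{u-u^2}\le1+u$ for $|u|\le1/2$ show that update $t$ multiplies $\tr e^H$ by at most $1+\eta\xi_t\tr(X_tB_t)$. Hence
\[
\eta\sum_t\xi_t\tr(X^*B_t)-\eta^2h\le\tr(X^*H)\le\ln\tr e^H
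\le\ln(N(M+1))+\eta\sum_t\xi_t\tr(X_tB_t).
\]
Every mistake satisfies $\xi_t\tr((X^*-X_t)B_t)>\alpha\theta/2$. Using $h\le\theta M+1$, we obtain
\[
\alpha^2\theta M/16\le\ln(N(M+1))+1.
\]
Since $1/\theta\le N\le d^\ell$, the right side is $\ln C+O(\ell\ln(d/\alpha))$. This is a contradiction for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each $k$-way marginal is within $\alpha/2$ of a combination of at most $2^k$ parities of order at most $\Delta$, with coefficients bounded by two. Append $\Delta$ zero attributes to every row, so that each parity can be padded to order exactly $\Delta$. Use Lemma~\ref{lem:matrix} and Theorem~\ref{thm:idc} to answer these parities to error $\alpha/2^{k+2}$, and return the same combination of the answers.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

We give two constructions. The first has the right dependence on $k$ for disjunctions. The second has the exact exponent of $d/b$ for every predicate.

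\begin{lemma}\label{lem:blocks}
Let $m\in[d]$, $\kappa=\min\{k,m\}$ and $t=\lceil\sqrt{\kappa/\alpha}\rceil$. The $k$-way disjunctions are $\alpha$-approximated by an explicit feature space with
\[
\log N\le t(d/m+\log m+2),\qquad W\le(150m/\kappa)^t.
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:exact}, a random feature space of size $\lfloor2^b\rfloor$ approximates $\cQ_f$ to error $\alpha$ with weight $3(24d/b)^{\Delta_1/2}$, with probability at least $0.999$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Split the attributes into $m$ blocks of size at most $\lceil d/m\rceil$. Let $z_j\in\bits$ indicate that the row satisfies a literal of the query in block $j$. As a function of the query, $z_j$ is determined by $j$ and the contents of that block. Our features are all products of at most $t$ such functions. There are at most $(1+m2^{\lceil d/m\rceil})^t$ of them.

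The sum $Z=\sum_jz_j$ lies in $\{0,\dots,\kappa\}$, and it vanishes exactly when the disjunction is false. Set
\[
p(u)=\frac{T_t\bigl((\kappa+2-2u)/\kappa\bigr)}{T_t(1+2/\kappa)}=\prod_{i=1}^t\Bigl(1-\frac u{u_i}\Bigr).
\]
By Fact~\ref{fact:cheb}, $1-p(Z)$ is within $\alpha$ of the disjunction. Since $t^2\le4\kappa/\alpha$, the roots satisfy
\[
u_i=1+\kappa\sin^2\frac{(2i-1)\pi}{4t}\ge\frac{\kappa i^2}{4t^2}\ge\frac{\alpha i^2}{16}.
\]
Expanding $1-p(Z)$ in the $z_j$ gives weight at most
\[
\prod_{i=1}^t\Bigl(1+\frac m{u_i}\Bigr)\le\prod_{i=1}^t\frac{20m}{\alpha i^2}
\le\Bigl(\frac{20e^2m}{\alpha t^2}\Bigr)^t\le\Bigl(\frac{150m}\kappa\Bigr)^t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $p$ have degree $\Delta_1$ and be within $\alpha-\gamma$ of $f$, so that $\|p\|_\infty\le2$. Put $\rho=\sqrt{b/(6d)}$ and $g=\sum_I\rho^{-|I|}\widehat p(I)\chi_I$. For $|u|\le1$, the quantity $\sum_Iu^{|I|}\widehat p(I)\chi_I(z)$ is an average of values of $p$. Fact~\ref{fact:cheb}, applied in the variable $u$, gives
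\[
\|g\|_\infty\le G:=2(2/\rho)^{\Delta_1}=2(24d/b)^{\Delta_1/2}.
\]

For $x,v\in\bits^d$, define $L_x(v)=\prod_i(1+\rho(-1)^{x_i+v_i})$. This is the density of a noisy copy of $x$. For uniform $v$,
\[
\E L_x=1,\qquad\E L_x^2\le e^{b/6},\qquad\E[L_x(v)g(v_y)]=p(x_y).
\]
Let $L'_x$ equal $L_x$ where $L_x\le K:=2Ge^{b/6}/\gamma$, and zero elsewhere. Then $\E[L_x-L'_x]\le\E L_x^2/K\le\gamma/(2G)$. Replacing $L_x$ by $L'_x$ therefore changes the last expectation by at most $\gamma/2$.

Draw $N=\lfloor2^b\rfloor$ independent uniform strings $v^1,\dots,v^N$, and set
\[
\phi_j(q_y)=g(v^j_y)/G,\qquad c_j(x)=GL'_x(v^j)/N.
\]
Both $\sum_jc_j(x)$ and $\sum_jc_j(x)\phi_j(q_y)$ are averages of $N$ independent terms bounded by $GK$. By Hoeffding's inequality, each is within $\gamma/2$ of its mean except with probability $2\exp(-N\gamma^2/(8G^2K^2))$. There are at most $2^d((2d)^k+1)$ such sums. A union bound succeeds once $N$ is a large constant multiple of $d^2G^4\gamma^{-4}e^{b/3}$. This follows from the hypothesis on $b$, since $e^{b/3}\le2^{b/2}$. The total error is then at most $\alpha$, and the weight is at most $G+\gamma/2$.
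\end{proof}

\subsection{Proofs of the upper bound theorems}

Lemma~\ref{lem:noise} is the upper bound of Theorem~\ref{thm:exact}.

For Theorem~\ref{thm:main}, put $R=d/b$ and $A=8/\sqrt\alpha$. Apply Lemma~\ref{lem:blocks} with $m=\lceil A^2Rs\rceil$, which is at most $d$ when $C$ is large. Considering the two possible values of $s$ shows that $s\le\sqrt\kappa\le2As$. Thus $t\le4As/\sqrt\alpha$ and $td/m\le b/2$. Also $t(\log m+2)\le b/2$ by the hypothesis on $b$. Hence $N\le2^b$. Finally, $m/\kappa=O(R/s)$ gives $\log W=O(s\log(2R/s))$.

For Corollary~\ref{cor:poly}, let $c>0$ be a small constant. If $k\ge c^2\log^2d$, take $m=\lfloor c^2\log^2d\rfloor$, which gives $\log N=O(d/\log d)$. Otherwise take $m=\lceil kd^{c/\sqrt k}\rceil$, which gives $\log N=O(d^{1-c/\sqrt k}/\sqrt k)$. In both cases $W=d^{O(c)}\le d^a$.

\section{Lower Bounds}\label{sec:lower}

All our lower bounds for feature spaces come from the following statement.

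\begin{theorem}\label{thm:lift}
Let $f\colon\bits^k\to[0,1]$ with $k\le d$. Suppose a witness $\psi$ of order $\Delta\ge1$ has $\E[f\psi]\ge\alpha+\gamma$. Then for every $b\ge\Delta$,
\[
W_\alpha(\cQ_f,b)\ge\frac\gamma2\Bigl(\frac{\Delta d}{48kb}\Bigr)^{\Delta/2}.
\]
\end{theorem}

\paragraph{Intuition.}
Choose one literal at random from each of $k$ blocks of $B$ attributes. A given set of $t$ attributes is contained in this choice with probability at most $B^{-t}$. A $b$-bit message has normalized Fourier weight about $(b/t)^t$ on level $t$. Its squared correlation with a witness of order $\Delta$ should therefore be about $(b/(\Delta B))^\Delta$.

\subsection{A Dual Witness for OR}

\begin{lemma}\label{lem:or}
Let $L\ge2$, $\Delta\ge1$ and $\kappa\ge\max\{1,L(\Delta-1)^2\}$ be integers. There are distributions $\mu_0,\mu_1$ on $\bits^\kappa$ such that $\psi=2^{\kappa-1}(\mu_1-\mu_0)$ is a witness of order $\Delta$, and
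\[
\mu_1(0^\kappa)=0,\qquad\mu_0(0^\kappa)\ge1-7/L.
\]
In particular, $\E[\psi\cdot\OR_\kappa]\ge(1-7/L)/2$.
\end{lemma}

\begin{proof}
Let $m=\Delta-1$ and $Z=\{0,1\}\cup\{Lj^2:1\le j\le m\}$. For $z\in Z$ put $w(z)=\prod_{z'\in Z\setminus\{z\}}(z-z')^{-1}$. By Lagrange interpolation, $\sum_zw(z)p(z)=0$ for every polynomial $p$ of degree less than $\Delta$. The numbers $w(0)$ and $w(1)$ have opposite signs, and
\[
\frac{|w(Lj^2)|}{|w(0)|}=\frac1{Lj^2-1}\prod_{i\in[m]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
=\frac2{Lj^2-1}\cdot\frac{(m!)^2}{(m-j)!(m+j)!}\le\frac4{Lj^2}.
\]
These ratios sum to at most $7/L$.

Under $\mu_0$, draw a Hamming weight proportionally to $|w|$ from the points where $w$ has the sign of $w(0)$, and then draw a uniform string of that weight. Define $\mu_1$ in the same way from the remaining points. The two normalizing constants agree because $\sum_zw(z)=0$. The average of $\chi_I$ over strings of weight $z$ is a polynomial in $z$ of degree at most $|I|$. Hence $\widehat\psi(I)=0$ for $|I|<\Delta$. The supports are disjoint, so $\E|\psi|=1$.
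\end{proof}

\subsection{Channels and Hidden Witnesses}\label{sec:channel}

\begin{lemma}\label{lem:level}
Let $(A_m)$ be a channel of leakage $b$. Put $p_m=\E A_m$, and discard messages with $p_m=0$. For every $t\ge1$,
\[
\sum_m\frac1{p_m}\sum_{|T|=t}\widehat A_m(T)^2\le\bigl(4(1+b/t)\bigr)^t.
\]
\end{lemma}

\begin{proof}
Put $\rho=t/(b+t)$ and $\theta=2\rho/(1+\rho)\le1$. Since $\E A_m^{1+\rho}\le p_m\|A_m\|_\infty^\rho$, Fact~\ref{fact:hyper} bounds the $m$th term by $\rho^{-t}p_m^{1-\theta}\|A_m\|_\infty^\theta$. By H\"older's inequality and $\sum_mp_m\le1$, the sum is at most $\rho^{-t}2^{b\theta}$. Finally, $b\theta\le2t$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Fix $k$ disjoint blocks of $B$ attributes, a channel $(A_m)$ of leakage $b$, and a witness $\psi$ of order $\Delta\ge1$ on $\bits^k$. Form $y$ by choosing one attribute uniformly and independently from each block. Put
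\[
\lambda=\frac{4(1+b/\Delta)}B,\qquad\Gamma(y)=\sum_m\bigl|\E_x[A_m(x)\psi(x_y)]\bigr|.
\]
\begin{enumerate}
\item If each chosen attribute is negated independently with probability $1/2$, and $\lambda\le1/2$, then $\E_y\Gamma(y)\le2\lambda^{\Delta/2}$.
\item If none is negated, and $k\lambda\le1/4$, then $\E_y\Gamma(y)\le2(k\lambda)^{\Delta/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u(I)$ be the set of attributes chosen from the blocks in $I$, and let $\sigma\in\bits^k$ record the negations. Then
\begin{equation}\label{eq:expand}
\E_x[A_m(x)\psi(x_y)]=\sum_{|I|\ge\Delta}\widehat\psi(I)\chi_I(\sigma)\widehat A_m(u(I)).
\end{equation}
A set $T$ of size $t$ can equal $u(I)$ for at most one $I$, and does so with probability at most $B^{-t}$. For $t\ge\Delta$, Lemma~\ref{lem:level} therefore gives
\begin{equation}\label{eq:level}
\E_u\sum_m\frac1{p_m}\sum_{|I|=t}\widehat A_m(u(I))^2\le\lambda^t.
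\end{equation}
We also use the Cauchy--Schwarz bound $(\sum_m|a_m|)^2\le\sum_ma_m^2/p_m$, valid for all real $a_m$.

In the first case, the terms of~\eqref{eq:expand} are orthogonal as functions of $\sigma$. Since $|\widehat\psi(I)|\le1$, we get $\E\Gamma^2\le\sum_{t\ge\Delta}\lambda^t\le2\lambda^\Delta$.

In the second case, treat each level of~\eqref{eq:expand} separately. Level $t$ has at most $k^t$ terms. By Cauchy--Schwarz and~\eqref{eq:level}, it contributes at most $(k\lambda)^{t/2}$ to $\E\Gamma$. Now sum over $t\ge\Delta$.
\end{proof}

\subsection{Proofs of the Feature Space Bounds}\label{sec:featurelb}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Take a feature space of size at most $2^b$ and weight $W$. The positive and negative parts of the functions $c_j/W$ form a channel of leakage $b+1$. Let $B=\lfloor d/k\rfloor$, and draw $y$ as in the first part of Lemma~\ref{lem:hidden}. For each fixed $y$, the string $x_y$ is uniform when $x$ is. Hence
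\[
\alpha+\gamma\le\E_x[q_y(x)\psi(x_y)]
\le\alpha+\sum_j\bigl|\E_x[c_j(x)\psi(x_y)]\bigr|\le\alpha+W\,\Gamma(y).
\]
The parameter of Lemma~\ref{lem:hidden} satisfies
\[
\lambda=\frac{4(1+(b+1)/\Delta)}B\le\lambda_0:=\frac{24kb}{\Delta d}.
\]
If $\lambda_0\le1/2$, averaging over $y$ gives $W\ge(\gamma/2)\lambda_0^{-\Delta/2}$, which suffices. Otherwise the claimed bound is below $\gamma$, and $W\ge\gamma$ because $\Gamma(y)\le1$.
\end{proof}

Together with Fact~\ref{fact:dual}, this proves the lower bound of Theorem~\ref{thm:exact}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}]
Choose an integer $L=L(\alpha)$ for which $\gamma:=(1-7/L)/2-\alpha$ is positive. Restrict to rows that consist of a string of length $\lfloor d/2\rfloor$ and its complement, padded with a zero if needed. On these rows, monotone disjunctions express all disjunctions of literals of the string.

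Suppose $1\le\Delta\le\lceil\sqrt{k/L}\rceil$, $\Delta\le b$ and $L\Delta^2\le d/3$. Apply Lemma~\ref{lem:or} with $\kappa=\max\{1,L(\Delta-1)^2\}$, which is at most both $k$ and $L\Delta^2$. With $R=d/b$, Theorem~\ref{thm:lift} gives
\begin{equation}\label{eq:or}
W\ge\frac\gamma2\Bigl(\frac R{144L\Delta}\Bigr)^{\Delta/2}.
\end{equation}

For Theorem~\ref{thm:main}, take $\Delta=\min\{\lceil\sqrt{k/L}\rceil,\lfloor R/(576L)\rfloor\}$. When $C$ is large, $1\le\Delta\le b$, and so $L\Delta^2\le d/576$. We have $\Delta=\Theta(s)$, and the base in~\eqref{eq:or} is at least four. Thus $\log W\ge\Omega(s\log(2R/s))-O(1)$. The function $s\log(2R/s)$ is concave on $[1,R]$, so it is at least $\log R\ge\log C$. This absorbs the additive constant.

For Corollary~\ref{cor:poly}, take $\Delta=\lceil\tau/\sqrt L\rceil$, $W=d^a$ and $b=\max\{\log N,\Delta\}$. Then~\eqref{eq:or} gives $b=\Omega(d^{1-O(1/\tau)}/\tau)$. Once $k$ exceeds a large enough constant, this is greater than $\Delta$, so $b=\log N$.
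\end{proof}

\paragraph{Comparison to~\cite{CTUW14}.}
Their features are the parities $\chi_T$, with $|T|\le t$, of the indicator vector of a monotone query. There are at least $2^t$ of these, so $t\le b$. Fix $k$ and a witness $\psi$ of order $\Delta$ with $\E[\psi\cdot\OR_k]\ge\alpha+\gamma$.

Take $k$ blocks of size $B=\lfloor d/k\rfloor$, and consider the all-ones row. Given $z\in\bits^k$, form a query by choosing a random attribute from block $i$ whenever $z_i=1$. Its answer is $\OR_k(z)$. The mean of $\chi_T$ on this query is $\prod_i(1-2z_it_i/B)$, where $t_i$ is the size of $T$ within block $i$. For $t\le B/2$, this product has correlation at most $2^k(2t/B)^\Delta$ with $\psi$, since the terms of degree below $\Delta$ vanish. Hence these features need weight $\Omega((d/b)^\Delta)$. For $t>B/2$ the same bound follows from $W\ge\gamma$.

\subsection{Proof of Theorem~\ref{thm:rounds}}

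We may assume $\Delta\ge1$.

\paragraph{Parameters.}
Set $K_r=1$ and $d_r=\lfloor d/k\rfloor$. For $j=r,\dots,1$, set
\[
L_j=64\cdot2^{r-j}K_j,\qquad\kappa_j=L_j\Delta^2,\qquad K_{j-1}=\kappa_jK_j,\qquad d_{j-1}=2\kappa_jd_j.
\]
The quantity $128\Delta^22^{r-j}K_j$ is squared each time $j$ decreases by one. Therefore
\[
2^rK_0=(128\Delta^2)^{2^r-1}\le k.
\]
In particular $K_0\le k$, every $\kappa_j\le k$, and $d_0\le d$. Let $\mu^j_0,\mu^j_1$ be the distributions of Lemma~\ref{lem:or} for $L_j,\Delta,\kappa_j$.

\paragraph{The hard distributions.}
Level $j$ has $d_j$ nodes, and the nodes of level zero are attributes. Unused attributes are set to zero. Split level $j-1$ into $\kappa_j$ blocks of size $2d_j$. For each block, independently choose a uniform injection from level $j$ into that block. Call these injections $M_j$. They give each node of level $j$ one child in each block, and distinct nodes have disjoint children. The maps $M=(M_1,\dots,M_r)$ are chosen once and are hidden from the server.

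For $\sigma\in\bits$, define a distribution $P_{M,\sigma}$ on rows as follows. Label every node of level $r$ with $\sigma$, and work downward. Independently for each node of level $j$, with label $z$ say, label its children by a sample from $\mu^j_z$. Give nodes without a parent independent uniform labels. The row consists of the labels on level zero.

Let $q_M$ be the OR of the $K_0$ attributes below the first node of level $r$. A node labeled one always has a child labeled one, so $q_M$ has mean one when $\sigma=1$. When $\sigma=0$, the query is true only if some node of this subtree has label zero and a child with label one. This has probability at most $\sum_{j=1}^r7K_j/L_j<1/4$. Thus an accurate protocol, given $M$ at the end, identifies $\sigma$ with probability at least $2/3$.

\paragraph{One hidden level.}
Put $\zeta=2(16k^2b/d)^{\Delta/2}$. Fix $M_1,\dots,M_{j-1}$ and a channel of leakage $b$. For $w\in\bits^{d_j}$, let $Q_{M_j,w}$ be the distribution of the message when level $j$ is labeled by $w$ and the lower levels are generated as above. We claim that, for every $w$,
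\begin{equation}\label{eq:tv}
\E_{M_j}\,\mathrm{TV}(Q_{M_j,w},Q_{M_j,0})\le d\zeta.
\end{equation}
By the triangle inequality, it suffices to prove the bound $\zeta$ for two labelings that differ at one node $v$.

Condition on the children of all other nodes of level $j$, and on the labels of those children. By convexity, this cannot decrease the expected distance. Each block has $d_j+1\ge d/(2k)$ nodes left, and the child of $v$ is uniform among them. Let $x$ be the labels of all remaining nodes, and let $y$ list the children of $v$.

The map from $x$ to the message is a channel of leakage $b$ that does not depend on $y$. The two densities of $x$ differ by $2\psi(x_y)$, where $\psi=2^{\kappa_j-1}(\mu^j_1-\mu^j_0)$. The distance between the message distributions is therefore exactly $\Gamma(y)$. Here $\kappa_j\lambda\le16k^2b/d\le1/4$, so the second part of Lemma~\ref{lem:hidden} gives $\E\Gamma\le\zeta$. This proves~\eqref{eq:tv}.

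\paragraph{Eliminating the rounds.}
Fix $\sigma$. For $0\le j\le r$, define an experiment $\mathcal H_j$ that outputs $M$, the server's coins and the transcript. In each round $i\le j$, rows are generated from the all-zero labeling of level $i$, using only $M_1,\dots,M_i$. In later rounds they are drawn from $P_{M,\sigma}$. Thus $\mathcal H_0$ is the real execution, and $\mathcal H_r$ does not depend on $\sigma$.

The experiments $\mathcal H_{j-1}$ and $\mathcal H_j$ differ only in how the rows of round $j$ are generated. In both, the history before that round is independent of $M_j,\dots,M_r$. Condition on this history, the server's coins, and all maps other than $M_j$. The channels of round $j$ are now fixed, and $M_j$ is still uniform. The level-$j$ labels of a real row are independent of $M_j$.

By~\eqref{eq:tv} and convexity, each user of round $j$ contributes expected distance at most $d\zeta$. The messages of that round are independent given $M_j$, so these contributions add. Summing over the rounds gives $\mathrm{TV}(\mathcal H_0,\mathcal H_r)\le nd\zeta$.

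The real executions for $\sigma=0$ and $\sigma=1$ are thus at distance at most $2nd\zeta$. Accuracy requires distance at least $1/3$. Hence $n\ge1/(6d\zeta)$, as claimed. \qed

\section{Discussion}

The tradeoff between the size and the weight of a feature space is governed by approximate degree. For marginals, the best features improve on low-degree monomials by a square root in the weight, and they leave the $\sqrt k$ in the exponent of the running time.

\paragraph{Relationship with Projection Mechanisms.}
It was observed in~\cite{CTUW14} that their polynomials give a polytope with few vertices, suitable for the projection approach of~\cite{DNT14}. Conversely, suppose a polytope in $[-W,W]^{\cQ}$ comes within $\alpha$ of every true answer vector in the maximum norm. Its vertices, divided by $W$, form a feature space of weight $W$. Our lower bounds therefore apply to the number of vertices of every such polytope.

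\paragraph{Future Directions.}
We have not determined the time complexity of private marginal release itself. Theorem~\ref{thm:alg} shows that the limits of scalar features can be passed, and adaptivity is known to help in learning disjunctions~\cite{DKR25}. Time $2^{d^{1-\Omega(1)}}$ for all marginals, at constant error on $\poly(d)$ rows, would need such a departure from fixed features. We also do not know whether $O(\log\log d)$ rounds suffice in the setting of Theorem~\ref{thm:rounds}.

\end{document}
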